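# Learning in revenue management: The cost of pricing from time and inventory alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller has $n$ units of one product and a horizon of length $n$. Customers arrive as a Poisson process whose rate is known only to lie in a compact interval. The price response is known, prices are continuous, the revenue function is concave (smooth and strongly concave near the relevant prices), and inventory is scarce at every possible rate. A seller who records arrival counts, or one statistic of past prices, loses $O(\log n)$ against the full-information optimum. We show that the best *price table*, meaning a price that depends only on time and remaining inventory, loses an amount of order $n^{1/3}$. We find the exact leading constant under every continuous positive prior. We also find it for the worst-case loss, normalized by the curvature of revenue. In the worst case, the constant is approached by a table that is cubic in the excess of sales over schedule, within a band whose width follows a cycloid in time. With an additional state variable taking $M$ values, the best Bayesian loss has order $(n/M^2)^{1/3}$, up to an additive $O(\log n)$.

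**Keywords:** Revenue Management; Dynamic Programming; Random-Rate Poisson Process; Limited Memory; Fisher Information; Lower Bound.

## 1 Introduction

When a fixed inventory must be sold by a deadline and the demand function is known, the optimal price is a function of time and remaining inventory (Gallego and van Ryzin, 1994). We call such a function a price table. A table is easy to store and to communicate. It also adapts to an unknown market size, since brisk sales lower the inventory and thereby raise the price. This paper determines how well a table can adapt.

An unknown arrival rate with a known price response is the setting of Aviv and Pazgal (2005), Lin (2006), Araman and Caldentey (2009), and Farias and Van Roy (2010), who add a posterior distribution to the state. Avramidis (2013) treats general priors, as well as maximum-likelihood learning, by a dynamic program on time, inventory, and arrival count. For a seller who observes only sales, he replaces the arrival count by the sale count (Sections 2.1 and 2.2.2 there). The sale count, however, is determined by the inventory. The rate estimate also involves the *exposure*, the time integral of past purchase probabilities, which is absent from that state. Unless this continuous variable is added, any recursion on that state space produces a price table.

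We study the continuous-time problem with continuous prices, smooth concave revenue, and scarce inventory (Assumption 1). With either the arrival count or the exposure in the state, the loss in a problem of size $n$ is $O(\log n)$. Without them, the best loss has order $n^{1/3}$, however the table is computed. We obtain the leading constant and tables that approach it. A small enlargement of the state does not close the gap: logarithmic loss is attainable with an $M$-valued additional variable if and only if $M$ is at least of order $\sqrt n/(\log n)^{3/2}$.

The exponent has a simple explanation. A table can remember the arrival rate only by letting sales deviate from schedule by an amount that depends on the rate. If the deviations have size $w$, creating and then removing them costs about $w^2/n$. Meanwhile, random fluctuations of sales are mistaken for changes of rate, which costs about $n/w$. The two balance at $w=n^{2/3}$. The main work is to show that no table does better, including discontinuous tables and tables that suspend sales.

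For known demand, Jasin (2014) bounds the gap to the deterministic relaxation by $O(\log n)$, and Wang and Wang (2022) show that this order is tight. The closest work we know on restricted learning rules concerns first-order methods for online allocation, which move a dual price in proportion to excess consumption. These attain regret $O(\sqrt n)$ (Balseiro et al., 2023). Gao et al. (2024) identify a conflict between learning and correcting in such methods. They prove a lower bound for one step-size rule, and obtain regret $O(n^{1/3})$ in online linear programming by maintaining two sequences. We know of no earlier lower bound of the present kind for all functions of time and inventory.

Several ideas come from other fields. Learning with finite memory goes back to Hellman and Cover (1970), and the use of a controlled state to carry information to Witsenhausen (1968). Our lower bound adapts the division of control effort into transport and Fisher information (Nelson, 1967). It also uses the inequality of Stam (1959) and the maximized-likelihood bound of Shtarkov (1987).

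Section 2 gives the model and the results. Section 3 constructs the policies, and Section 4 proves the lower bounds. Section 5 concludes. Three lemmas are proved in the Appendix.

## 2 Pricing Problem

The seller has $n\ge2$ units to sell during $[0,n]$, and unsold units are worthless. Any other fixed ratio of capacity to horizon reduces to this one by a change of time unit. Arrivals are Poisson with rate $\lambda=e^\theta$, where
$$\theta\in\Theta=[\theta_-,\theta_+],\qquad \theta_->0,\qquad \sigma:=\theta_+-\theta_->0.$$
We identify a price with its purchase probability $q\in[0,1]$, where $q=0$ suspends sales. The price is $p(q)$, and the expected revenue per arrival is $r(q)=qp(q)$, with $r(0)=0$.

**Assumption 1** *The function $r$ is continuous and concave on $[0,1]$. On a neighborhood of $[e^{-\theta_+},e^{-\theta_-}]$ it is three times continuously differentiable, with $r'>0$ and $r''<0$.*

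The probability $1/\lambda$ sells the inventory on schedule, and $r'(1/\lambda)>0$ says that inventory is scarce. Put
$$\kappa(\theta):=-\frac{r''(1/\lambda)}{2\lambda}.$$
Mean-one exponential reservation prices satisfy the assumption when $\theta_->1$, and then $\kappa=1/2$. Uniform$(0,10)$ reservation prices satisfy it when $e^{\theta_-}>2$, and then $\kappa=10/\lambda$.

### 2.1 Policies and Their Loss

A policy is a predictable process $q_t$ that vanishes after a stock-out. The sale count $S_t$ has intensity $\lambda q_t$, and the expected revenue is $J_n(\theta)=\mathbb E_\theta\int_0^n\lambda r(q_t)\,dt$. Let $J_n^*(\theta)$ be its supremum over policies that know $\theta$. The *loss* is $L_n(\theta)=J_n^*(\theta)-J_n(\theta)$.

A *table* is a policy $q_t=q(t,S_{t-})$ with $q$ a Borel function. An *$M$-table policy* has the form $q_t=q(t,S_{t-},W_t)$, where $W_t$ is a predictable process with $M$ possible values. In both cases the function $q$ does not depend on $\theta$.

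Given a continuous positive prior density $\pi_0$ on $\Theta$, put $\omega=\pi_0\kappa$ and
$$\Gamma:=\inf_\varphi\left(\int_\Theta\omega\varphi^2\right)^{1/2}\int_\Theta\frac{\omega}{\varphi'},\tag{1}$$
where the infimum is over smooth $\varphi$ with $\varphi'>0$ on $\Theta$.

**Proposition 1** *Under Assumption 1, the following hold as $n\to\infty$.*

*(a) For every continuous positive prior density $\pi_0$, we have $0<\Gamma<\infty$ and*
$$\inf_{\rm tables}\int_\Theta L_n\,\pi_0=\left[3\left(\frac{\pi\Gamma}{2}\right)^{2/3}+o(1)\right]n^{1/3}.$$

*(b) The normalized worst-case loss satisfies*
$$\inf_{\rm tables}\ \sup_{\theta\in\Theta}\frac{L_n(\theta)}{\kappa(\theta)}=\left[\left(\frac{3\pi\sigma}{4}\right)^{2/3}+o(1)\right]n^{1/3}.$$

Throughout, $c$ and $K$ denote positive constants that may change from line to line. They never depend on $n$, $M$, $t$ or $\theta$.

**Proposition 2** *Under Assumption 1, the following hold for all $n\ge2$ and $M\ge1$.*

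*(a) Fix a continuous positive prior density $\pi_0$. Every $M$-table policy satisfies*
$$\int_\Theta L_n\,\pi_0\ge c\,(n/M^2)^{1/3}-K\log n,$$
*even if $W_t$ may depend on the entire history and on $\theta$.*

*(b) There is an $M$-table policy with $\sup_\theta L_n(\theta)\le K[(n/M^2)^{1/3}+\log n]$. Its variable $W$ changes only at the events of an independent Poisson clock, as a function of time, inventory, and its own current value.*

*(c) There is a policy with $\sup_\theta L_n(\theta)\le K\log n$ that depends only on time, inventory, and the arrival count $A_t$. The same holds with the exposure $m_t=\int_0^tq_s\,ds$ in place of $A_t$.*

### 2.2 Illustration

Define the cycloid $\alpha$ on $[0,1]$ by
$$\alpha\left(\frac{z-\sin z}{2\pi}\right)=1-\cos z,\qquad 0\le z\le2\pi.$$
For mean-one exponential reservation prices, the best worst-case loss of a table is asymptotically $0.885\ldots\times\sigma^{2/3}n^{1/3}$. Let $\bar\theta$ be the midpoint of $\Theta$. The tables that approach this value post the price
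$$\bar\theta+\frac\sigma4(3x-x^3),\qquad x=\frac{S_{t-}-t}{w(t)}\ \text{ truncated to }[-1,1],$$
where
$$w(t)=\left(\frac{3\sigma n^2}{32\pi^2}\right)^{1/3}\alpha(t/n).$$
The proof makes two small adjustments: it enlarges $\sigma$ slightly, and it trims the ends of the cycloid.

### 2.3 A Representation of the Loss

Let $X_t=S_t-t$ be the excess of sales over schedule, and let $b_t=\lambda q_t-1$ be its drift. For $-1\le b\le\lambda-1$, define
$$\ell_\theta(b)=\lambda\left[r\left(\frac1\lambda\right)-r\left(\frac{1+b}\lambda\right)\right]+r'\left(\frac1\lambda\right)b.$$
Taylor's theorem and the convexity of $\ell_\theta$ give
$$|\ell_\theta(b)-\kappa(\theta)b^2|\le K|b|^3,\qquad cb^2\le\ell_\theta(b)\le Kb^2.\tag{2}$$
Since $\mathbb E_\theta X_n=\mathbb E_\theta\int_0^n b_t\,dt$, the gap to the deterministic relaxation is
$$G_n(\theta):=n\lambda r(1/\lambda)-J_n(\theta)=\mathbb E_\theta\int_0^n\ell_\theta(b_t)\,dt-r'(1/\lambda)\,\mathbb E_\theta X_n.\tag{3}$$
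Both contributions are nonnegative, because $X_n\le0$. Applied to policies that know $\theta$, this gives $J_n^*\le n\lambda r(1/\lambda)$. Section 3.3 exhibits a policy with $G_n\le K\log n$, so $J_n^*\ge n\lambda r(1/\lambda)-K\log n$. Hence every policy satisfies
$$G_n-K\log n\le L_n\le G_n.\tag{4}$$

## 3 Exploitation by Inventory Feedback

The rules in this section use bounded prices. We analyze each rule as if sales could continue beyond $n$ units. The actual policy stops at the $n$-th sale, which forfeits at most $KX_n^+$. By the computation in (3), the actual policy satisfies
$$G_n(\theta)\le\mathbb E\int_0^n\ell_\theta(b_t)\,dt+K\,\mathbb E|X_n|,\tag{5}$$
where the right side refers to the unstopped rule. In this section $\mathbb E=\mathbb E_\theta$.

### 3.1 A Drift Estimate

Call $\psi:\mathbb R\to(0,\infty)$ a *profile* if:

- it is nondecreasing, and its range contains $\Theta$ in its interior;
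- $\psi'$ is Lipschitz, has bounded support, and is positive on $\psi^{-1}(\Theta)$.

Given a profile and a continuous, piecewise smooth width $w(t)\ge1$, consider the table
$$q_t=\exp\{-\psi(X_{t-}/w(t))\}.\tag{6}$$
Put $\varphi=\psi^{-1}(\theta)$ and $y=X/w-\varphi$. Then $b=B(y)$, where $B(y):=e^{\theta-\psi(\varphi+y)}-1$. Define
$$\Phi(y)=-\int_0^yB,\qquad U=w\,\Phi(y).$$
The function $-B(y)$ has the sign of $y$, and its absolute value is within constant factors of $\min(|y|,1)$. So $\Phi(y)$ is within constant factors of $\min(y^2,|y|)$, and
$$c\min\left(\frac Uw,1\right)\le b^2\le\frac{KU}w,\qquad |wy|\le K\big(U+\sqrt{wU}\big),\qquad U\le Kwb^2(1+|y|).\tag{7}$$
Write $\mathcal A$ for the generator, including the time derivative. Intensities are bounded, so Dynkin's formula applies to all functions used below.

**Lemma 1** *A sale changes $U$ by $O(|b|+1/w)$, and*
$$\mathcal AU=-b^2+\frac{\psi'(\varphi)}{2w}+w'\varphi b+O\left(|w'|b^2+\frac{|b|}w+\frac1{w^2}\right).\tag{8}$$
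*In particular, if $|w'|$ is below a sufficiently small constant, then*
$$\mathcal AU\le-\tfrac12b^2+K\big(w^{-1}+w'^2\varphi^2\big).\tag{9}$$
*The constants are uniform over bounded translates of the profile.*

*Proof.* We have $\Phi'=-b$. The function $\Phi''(y)=(1+b)\psi'(\varphi+y)$ is Lipschitz, has bounded support, and equals $\psi'(\varphi)+O(|b|)$. A sale occurs at rate $1+b$ and changes $U$ by $-b+\Phi''(y)/(2w)+O(w^{-2})$.

Between sales $X$ decreases at unit rate, so $U$ changes at rate $b+w'(\varphi b+\Phi-y\Phi')$. Here $\Phi-y\Phi'=-\int_0^yz\Phi''(z)\,dz=O(b^2)$. Adding the two contributions gives (8). Young's inequality then gives (9). $\Box$

### 3.2 The Cycloid Table

The parametrization of $\alpha$ yields
$$\alpha'^2=4\pi^2\left(\frac2\alpha-1\right),\quad\alpha''=-\frac{4\pi^2}{\alpha^2},\quad\int_0^1\frac1\alpha=1,\quad\int_0^1\alpha'^2=4\pi^2.$$
Also, $\alpha(t)$ is within constant factors of $\min(t,1-t)^{2/3}$. Fix $R>0$ and a large constant $t_0$, and set
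$$w(t)=R\,(n+2t_0)^{2/3}\,\alpha\left(\frac{t+t_0}{n+2t_0}\right).$$

**Lemma 2** *With this width, the table (6) satisfies, uniformly in $\theta$,*
$$G_n(\theta)\le\kappa(\theta)\left[4\pi^2R^2\varphi^2+\frac{\psi'(\varphi)}{2R}\right]n^{1/3}+O(\log n).\tag{10}$$

*Proof.* We have $w'^2\le K/w$ and $|w''|\le K/w^2$, with $K$ independent of $t_0$. We can make $\min w$ as large as we wish by the choice of $t_0$. Moreover, $w(0)=w(n)=O(1)$ and $\int_0^nw^{-3/2}=O(\log n)$.

By Lemma 1, for a small constant $\gamma>0$,
$$\mathcal Ae^{\gamma U}\le\gamma e^{\gamma U}\left(-\tfrac14b^2+K/w\right).$$
By (7), if $t_0$ is large, the parenthesis is at most $-1/w$ whenever $U$ exceeds some constant. Thus $\mathcal Ae^{\gamma U}\le(\gamma/w)(K-e^{\gamma U})$. Since $U_0=O(1)$, we obtain $\mathbb Ee^{\gamma U_t}\le K$ for all $t$.

Put $Y=wy=X-w\varphi$. By (7),
$$\mathbb E|b_t|^k\le Kw^{-k/2}\quad(k=1,2,3),\qquad\mathbb E|Y_t|\le K\sqrt w.$$
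In particular, $\mathbb E|X_n|=O(1)$. Integrating (8) gives
$$\int_0^n\mathbb Eb_t^2\,dt=\int_0^n\left[\frac{\psi'(\varphi)}{2w}+w'\varphi\,\mathbb Eb_t\right]dt+O(\log n).$$
Now $\mathbb Eb_t=w'\varphi+(\mathbb EY_t)'$, and integration by parts gives
$$\int_0^nw'(\mathbb EY)'=\big[w'\,\mathbb EY\big]_0^n-\int_0^nw''\,\mathbb EY=O(\log n).$$
Finally, $\int_0^n1/w\le(n+2t_0)^{1/3}/R$ and $\int_0^nw'^2\le4\pi^2R^2(n+2t_0)^{1/3}$. The claim follows from (2) and (5). $\Box$

*Proof of the upper bounds in Proposition 1.* For (a), every $\varphi$ admitted in (1) is the inverse, on $\Theta$, of some profile, and then $\psi'(\varphi)=1/\varphi'$. Integrate (10) against $\pi_0$ and minimize over $R$. The coefficient of $n^{1/3}$ becomes
$$3\left[\frac{\pi^2}4\int\omega\varphi^2\left(\int\frac\omega{\varphi'}\right)^2\right]^{1/3}.$$
Its infimum over $\varphi$ is $3(\pi\Gamma/2)^{2/3}$.

For (b), take $\sigma'$ slightly above $\sigma$. Let $\psi(x)=\bar\theta+\sigma'(3x-x^3)/4$ on $[-1,1]$, extended by constants, and let $R^3=3\sigma'/(32\pi^2)$. The bracket in (10) is then
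$$4\pi^2R^2\varphi^2+\frac{3\sigma'}{8R}(1-\varphi^2)=\left(\frac{3\pi\sigma'}4\right)^{2/3}$$
for every $\theta$. Let $\sigma'\downarrow\sigma$. $\Box$

### 3.3 Methods with an Additional State Variable

Fix a profile $\chi$ that equals the identity on $\Theta$, and a small constant $\nu\in(0,1)$. Both methods below have the form
$$q_t=\exp\{-\chi(\hat\theta_t+X_{t-}/w(t))\},\qquad\hat\theta_t\in\Theta.\tag{11}$$
While $\hat\theta$ is constant, this is (6) with profile $\chi(\hat\theta+\cdot)$ and $\varphi=\theta-\hat\theta$. The functions $B$ and $\Phi$ do not depend on $\hat\theta$.

*Proof of Proposition 2(c).* Take $w(t)=1+\nu\min(t,n-t)$. Let $e^{\hat\theta_t}$ be the projection onto $[e^{\theta_-},e^{\theta_+}]$ of either $A_{t-}/t$ or $S_{t-}/m_t$. These are the maximum-likelihood estimators used by Avramidis (2013). The martingales $A_t-\lambda t$ and $S_t-\lambda m_t$ have variance at most $Kt$, and $m_t\ge ct$. Hence $\mathbb E(\hat\theta_t-\theta)^2\le K/(1+t)$.

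Let $U$ and $b^\circ$ be the functions of $(t,X)$ that correspond to $\hat\theta=\theta$, so that $\varphi=0$. The actual drift satisfies $|b-b^\circ|\le K|\hat\theta-\theta|$. Replacing $b^\circ$ by $b$ changes $\mathcal AU$ by $b-b^\circ$ times the jump of $U$. So Lemma 1 gives
$$\mathcal AU\le-\tfrac14(b^\circ)^2+K\big[w^{-1}+(\hat\theta-\theta)^2\big].$$
Integrating, $\mathbb E\int_0^nb^2+\mathbb EU_n\le K\log n$. Since $w(n)=1$, (7) gives $|X_n|\le K(1+U_n)$. By (5), $G_n\le K\log n$. $\Box$

The method with $M$ states is as follows. Put $t_1=\min(M^2,n/2)$.

1. **State.** The variable $W=\hat\theta$ is the midpoint of one of $M$ equal subintervals of $\Theta$. Its initial value is arbitrary.
2. **Pricing.** Use (11), with $w(t)=1+\nu t$ on $[0,t_1]$, $w(t)=1+\nu t_1^{1/3}t^{2/3}$ on $[t_1,n/2]$, and $w(t)=w(n-t)$ thereafter.
3. **Learning.** During $[0,t_1]$, at the events of an independent Poisson clock of rate $2\nu/w(t)$, reset $W$ to the midpoint nearest to $-\log q_t$. After $t_1$, keep $W$ fixed.

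*Proof of Proposition 2(b).* Consider first $[0,t_1]$, where $M^{-2}\le2/w$. Since $|\theta+\log q_t|\le K|b|$, a reset replaces $\varphi=\theta-W$ by a value $\varphi_+$ with
$$\varphi_+^2\le K(b^2+1/w).$$
It changes $y$ by $\varphi-\varphi_+$. As $\Phi'=-b$ and $\Phi''$ is bounded, it increases $U$ by at most $Kw(b^2+\varphi^2+1/w)$. Including resets in the generator, we obtain
$$\mathcal AU\le-\tfrac12b^2+K_1\nu(b^2+\varphi^2)+K_1/w,$$
$$\mathcal A(w\varphi^2)=\nu\varphi^2+2\nu(\varphi_+^2-\varphi^2)\le-\nu\varphi^2+K_1\nu(b^2+1/w),$$
with $K_1$ independent of $\nu$. Put $\Lambda=U+(K_1+1)w\varphi^2$, and fix $\nu$ so small that
$$\mathcal A\Lambda\le-\tfrac14b^2-\nu\varphi^2+K/w.\tag{12}$$

On $[0,t_1]$ we have $|X_t|\le t+A_t$ and $w\ge\nu t$. So (7) gives $U\le Kwb^2+K(A_t-2\lambda t)^+$, and the last term has bounded expectation. Thus (12) implies $(\mathbb E\Lambda)'\le(K-c\,\mathbb E\Lambda)/w$, and hence $\mathbb E\Lambda_{t_1}\le K$. In particular, $\mathbb EU_{t_1}\le K$ and $\mathbb E\varphi_{t_1}^2\le K/t_1$. Integrating (12) also gives $\mathbb E\int_0^{t_1}b^2\le K\log n$.

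After $t_1$, apply (9), together with
$$\int_0^n\frac1w\le K\big[\log n+(n/t_1)^{1/3}\big],\qquad\int_0^nw'^2\le Kt_1^{2/3}n^{1/3}.$$
This gives $\mathbb E\int_{t_1}^nb^2+\mathbb EU_n\le K[\log n+(n/t_1)^{1/3}]$. Again $|X_n|\le K(1+U_n)$, and (5) completes the proof. $\Box$

## 4 Limits to Learning from the Inventory

### 4.1 Information Carried by the Inventory

Fix an interval $I\subseteq\Theta$ of length $\delta$, and let $\theta$ be uniform on $I$. Expectations without a subscript now include the average over $\theta$. Consider $M$-table policies with $M\le n$, and put
$$d(t)=\mathbb E\frac{\ell_\theta(b_t)}{\kappa(\theta)},\qquad D=\int_0^nd(t)\,dt.$$
We assume in this subsection that $D\le K_0n^{1/3}$ for a fixed $K_0$. All error terms are uniform over such policies, although they may depend on $I$ and $K_0$. By (2), $\mathbb Eb_t^2\le Kd(t)$.

Let $\epsilon=n^{-1/4}$. For large $n$, all $|\gamma|\le2\epsilon$, and all feasible $b$,
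$$(1+K\epsilon)\frac{\ell_\theta(b)}{\kappa(\theta)}\ge2\gamma b-\gamma^2+\min\{(b-\gamma)^2,\epsilon^2\}.\tag{13}$$
To see this, suppose first that $|b|$ exceeds a large constant multiple of $\epsilon$. Then the left side is at least $cb^2\ge4\epsilon|b|+\epsilon^2$. For all other $b$, the left side is at least $b^2$, by (2).

Let $v(t)=\mathbb Eb_t$ if $|\mathbb Eb_t|\le\epsilon$, and $v(t)=0$ otherwise. Define the truncated variance
$$V(t)=\mathbb E\min\{(b_t-v(t))^2,\epsilon^2\}+1/n.$$
Since $v\,\mathbb Eb_t=v^2$, taking $\gamma=v$ in (13) gives
$$\int_0^n(v^2+V)\,dt\le(1+o(1))D+1.\tag{14}$$

We next smooth the sale count. Let $\xi$ be independent of everything else, with density $(\epsilon/\pi)\operatorname{sech}(\epsilon x)$, and put $\tilde S_t=S_t+\xi$. Let $\rho=\rho_{t,\theta}$ be the density of $\tilde S_t$ given $\theta$. Its mean Fisher information for location is
$$F(t)=\mathbb E\big[(\log\rho)'(\tilde S_t)^2\big].$$
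Write $h$ for differential entropy and $\mathcal I$ for mutual information. Stam's (1959) inequality states that a smooth density with finite variance and Fisher information $F$ has entropy at least $\frac12\log(2\pi e/F)$. By Jensen's inequality, the same bound relates conditional entropy to mean conditional Fisher information.

The following lemmas are proved in the Appendix. The first says that it is costly to keep the inventory concentrated.

**Lemma 3** *We have $\int_0^n(v^2+F/4)\,dt\le(1+o(1))D+O(\log n)$.*

The second says that accurate prices require the inventory to reveal the rate.

**Lemma 4** *Uniformly over $t$ outside a set of measure $o(n)$,*
$$\mathcal I(\theta;\tilde S_t)\ge\log(\delta/M)-\tfrac12\log\big(2\pi eV(t)\big)-o(1).$$

The third says that, under a single table, the inventory can reveal the rate only if its mean moves with the rate.

**Lemma 5** *For a table, $\mathbb E_\theta S_t$ is nondecreasing in $\theta$. Let $\Delta(t)$ be its increment over $I$. For each $\eta>0$ there is $K_\eta<\infty$ such that, for all $u>0$,*
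$$\mathcal I(\theta;\tilde S_t)\le\log\big(u+\Delta(t)\big)+\eta+\tfrac12\log\frac{F(t)+K_\eta/u^2}{2\pi e}.$$

### 4.2 Several Tables

*Proof of Proposition 2(a).* By increasing $K$, we may assume that $n$ is large and $M\le n$. By (4), we may also assume $\int G_n\pi_0\le n^{1/3}$. Take $I=\Theta$. By (3), $D\le K\int G_n\pi_0$, so Section 4.1 applies.

Put $D'=D+\log n$. By (14), Lemma 3, and Markov's inequality, there is a time $t$ at which Lemma 4 holds and $V(t)+F(t)\le KD'/n$. The process $X_t$ equals $\int_0^tb_s\,ds$ plus a martingale of variance at most $Kn$. So the Cauchy–Schwarz inequality gives $\operatorname{Var}\tilde S_t\le KnD'$.

The Gaussian upper bound on entropy and Stam's inequality give
$$\mathcal I(\theta;\tilde S_t)=h(\tilde S_t)-h(\tilde S_t\mid\theta)\le\tfrac12\log\big(F(t)\operatorname{Var}\tilde S_t\big).$$
Comparing with Lemma 4,
$$M^{-2}\le K\,V(t)F(t)\operatorname{Var}\tilde S_t\le KD'^3/n.$$
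Hence $D\ge c(n/M^2)^{1/3}-\log n$, and (4) completes the proof. $\Box$

### 4.3 One Table

*Proof of the lower bound in Proposition 1(a).* By (4), it suffices to bound $\int G_n\pi_0$ from below along any sequence of tables for which it is $O(n^{1/3})$.

*Step 1: one interval.* Fix $I$ and $\varrho>0$, and take $u=\varrho n^{2/3}$. Put $F_1=F+K_\eta/u^2$. Lemmas 4 and 5 give, outside a set of times of measure $o(n)$,
$$V+\frac{F_1}4\ge\sqrt{VF_1}\ge e^{-\eta-o(1)}\frac\delta{u+\Delta}.$$
The last expression is $O(n^{-2/3})$, so the excluded times contribute $o(n^{1/3})$ to its integral. Also, $n/u^2=o(1)$. Average (14) and the inequality of Lemma 3. Since $\eta$ is arbitrary,
$$D\ge\int_0^n\left[v^2+\frac\delta{2(u+\Delta)}\right]dt-o(n^{1/3}).\tag{15}$$

*Step 2: summing over intervals.* Divide $\Theta$ into $N\ge3$ intervals $I_i=[\theta_{i-1},\theta_i]$ of length $\delta$. Let $\omega_i=\min_{I_i}\omega$, and give vectors the norm $\|x\|^2=\sum_i\delta\omega_ix_i^2$. A subscript $i$ marks the quantities associated with $I_i$. By (3) and (15),
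$$\int G_n\pi_0\ge\int_0^n\left[\|v(t)\|^2+\frac12\sum_i\delta\omega_i\frac\delta{u+\Delta_i(t)}\right]dt-o(n^{1/3}).\tag{16}$$

Let $x_i(t)$ be the average of $\mathbb E_\theta X_t$ over $I_i$, and put $z_i(t)=\int_0^tv_i$. The definition of $v_i$ gives
$$|x_i(t)-z_i(t)|\le KD_i/\epsilon=O(n^{7/12}).$$
The last term of (3) gives $x_i(n)=O(n^{1/3})$. Hence $z(0)=0$ and $\|z(n)\|=o(n^{2/3})$.

On $[\theta_1,\theta_{N-1}]$, let $\varphi_t$ be the piecewise linear function with $\varphi_t(\theta_i)=\mathbb E_{\theta_i}X_t+iu$. Its slope on $I_i$ is $(u+\Delta_i)/\delta>0$. Monotonicity in $\theta$ gives $x_{i-1}\le\varphi_t\le x_{i+1}+Nu$ on $I_i$. Therefore, on $I_i$,
$$|\varphi_t|\le\big[(x_{i+1}^+)^2+(x_{i-1}^-)^2\big]^{1/2}+Nu.$$
Let $\eta_N$ denote quantities that depend only on $N$ and $\omega$ and tend to zero as $N\to\infty$. By the continuity and positivity of $\omega$, for large $n$,
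$$\left(\int_{\theta_1}^{\theta_{N-1}}\omega\varphi_t^2\right)^{1/2}\le(1+\eta_N)f(t),\qquad f(t):=\|z(t)\|+K_2Nu,$$
where $K_2$ depends only on $\omega$.

By smoothing, the functional in (1) is at least $\Gamma$ for strictly increasing piecewise linear functions as well. Stretching $[\theta_1,\theta_{N-1}]$ affinely onto $\Theta$ changes each integral in (1) by a factor between $1-\eta_N$ and $1+\eta_N$. Consequently
$$\sum_i\delta\omega_i\frac\delta{u+\Delta_i}\ge(1-\eta_N)\int_{\theta_1}^{\theta_{N-1}}\frac\omega{\varphi_t'}\ge\frac{\Gamma_N}{f(t)},$$
for constants $\Gamma_N\ge0$ with $\Gamma_N\to\Gamma$. Since $|f'|\le\|v\|$ almost everywhere, (16) becomes
$$\int G_n\pi_0\ge\int_0^n\left[f'^2+\frac{\Gamma_N}{2f}\right]dt-o(n^{1/3}).\tag{17}$$
For large $n$, both $f(0)$ and $f(n)$ are at most $2K_2N\varrho n^{2/3}$.

*Step 3: minimizing over time paths.* Let $P=\max f$. Then
$$f'^2+\frac{\Gamma_N}{2f}\ge\sqrt{2\Gamma_N}\,|f'|\sqrt{\frac1f-\frac1P}+\frac{\Gamma_N}{2P}.$$
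The path $f$ rises from $f(0)$ to $P$ and falls to $f(n)$, and $\int_0^P\sqrt{1/x-1/P}\,dx=\pi\sqrt P/2$. So the integral in (17) is at least
$$\pi\sqrt{2\Gamma_NP}+\frac{n\Gamma_N}{2P}-2\sqrt{2\Gamma_N}\left(\sqrt{f(0)}+\sqrt{f(n)}\right).$$
By the arithmetic–geometric mean inequality, the first two terms sum to at least $3(\pi\Gamma_N/2)^{2/3}n^{1/3}$. The subtracted term is $O(\sqrt{N\varrho})\,n^{1/3}$. Divide by $n^{1/3}$ and let $n\to\infty$, then $\varrho\to0$, and then $N\to\infty$. $\Box$

*Proof that $\Gamma>0$, and of the lower bound in Proposition 1(b).* Let $x$ be uniform on $[-a,a]$, and let $g$ be smooth with $g'>0$. Integration by parts gives
$$\mathbb E[(a^2-x^2)g'(x)]=2\,\mathbb E[xg(x)]\le\frac{2a}{\sqrt3}\big(\mathbb Eg^2\big)^{1/2}.$$
The Cauchy–Schwarz inequality gives $\mathbb E[(a^2-x^2)g']\;\mathbb E[(a^2-x^2)/g']\ge(2a^2/3)^2$. Therefore
$$\big(\mathbb Eg^2\big)^{1/2}\;\mathbb E\frac{a^2-x^2}{g'(x)}\ge\frac{2a^3}{3\sqrt3}.\tag{18}$$
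Since $\omega$ is bounded below, (18) with $a=\sigma/2$ shows that $\Gamma>0$. Finiteness is immediate from (1).

For (b), fix $a\in(0,1)$ and let $\psi(x)=\bar\theta+\sigma(3x-x^3)/4$. Let $\omega$ be the density of $\psi(x)$, which is continuous and positive on $\psi([-a,a])\subset\Theta$. Apply part (a) on that interval with $\pi_0=\omega/\kappa$. Both sides of (a) are homogeneous of degree one in $\pi_0$, so $\pi_0$ need not be normalized.

For $g=\varphi\circ\psi$ we have
$$\frac1{\varphi'(\psi(x))}=\frac{\psi'(x)}{g'(x)}\ge\frac{3\sigma}4\,\frac{a^2-x^2}{g'(x)}.$$
So (18) gives $\Gamma\ge\sigma a^3/\sqrt{12}$. Hence, uniformly over tables,
$$\sup_\theta\frac{L_n}\kappa\ge\int L_n\pi_0\ge\left[a^2\left(\frac{3\pi\sigma}4\right)^{2/3}-o(1)\right]n^{1/3}.$$
Let $a\uparrow1$. $\Box$

## 5 Conclusion

Under Assumption 1, the choice of state determines the order of the loss from an unknown arrival rate. Time, inventory, and the arrival count suffice for logarithmic loss. If the sale count replaces the arrival count, the best loss has order $n^{1/3}$, with the constants in Proposition 1. The cause is the loss of memory rather than the absence of arrival data, since a seller who sees only sales but records the exposure again has logarithmic loss.

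The results concern continuous prices that can be revised continuously. They do not cover finite price sets. Nor do they treat prices held fixed between control times, where the held price acts as a further state variable. For $M\ge2$ we have determined the order of the loss up to an additive logarithm, and the leading constant remains open.

## Appendix

**Proof of Lemma 3.** The density $k$ of $\xi$ satisfies $|k'|\le\epsilon k$ and $|k''|\le\epsilon^2k$. So does $\rho$, which is a finite mixture of translates of $k$. Put $s(x)=\log\rho(x)-\log\rho(x+1)$. Then
$$|s|\le\epsilon,\qquad|s+(\log\rho)'|\le\epsilon^2.\tag{19}$$
Write $s$ for $s(\tilde S_t)$. Since $\mathbb Ee^{-s}=1$, expanding the exponential gives $\mathbb Es=\frac12(1+O(\epsilon))\,\mathbb Es^2$.

For almost every $t$,
$$\frac d{dt}\mathbb P_\theta(S_t=j)=\mathbb E_\theta\big[(1+b_t)(1_{S_t=j-1}-1_{S_t=j})\big].$$
Put $H(t)=h(\tilde S_t\mid\theta)$. Differentiating $-\int\rho\log\rho$ and averaging over $\theta$ gives $H'(t)=\mathbb E[(1+b_t)s]$.

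Apply (13) with $\gamma=v-s/2$, drop the last term, and take expectations:
$$\begin{aligned}(1+K\epsilon)d&\ge v^2-\mathbb E[b_ts]+v\,\mathbb Es-\tfrac14\mathbb Es^2\\&=v^2-H'+(1+v)\,\mathbb Es-\tfrac14\mathbb Es^2\\&\ge v^2-H'+\tfrac14(1-K\epsilon)\,\mathbb Es^2.\end{aligned}$$
Since $S_n$ takes at most $n+1$ values, $H(n)-H(0)\le\log(n+1)$. By (19) and $\epsilon^4=1/n$,
$$F\le\left(1+\frac1{\log n}\right)\mathbb Es^2+\frac{1+\log n}n.$$
Integration over $[0,n]$ proves the lemma. $\Box$

**Proof of Lemma 4.** We first show that, at most times, smoothing barely changes the joint law of the rate and the sale count.

We use a standard consequence of the likelihood formula for point processes (Brémaud, 1981, Chapter VI). A counting process with bounded intensity $a_t$ has relative entropy at most $\mathbb E\int(a_t\log a_t-a_t+1)\,dt$ with respect to a unit-rate Poisson process. The integrand is at most $(a_t-1)^2$.

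Let $\tau=n^{7/12}$ and $t\ge\tau$, and let $\Pi$ be an independent Poisson$(\tau)$ variable. Apply this bound on $(t-\tau,t]$, conditionally on $\theta$ and $S_{t-\tau}$. By Pinsker's inequality, the total variation distance between $(\theta,S_t)$ and $(\theta,S_{t-\tau}+\Pi)$ is at most $K(\int_{t-\tau}^td)^{1/2}$. Since $\tau D=O(n^{11/12})$, this is $O(n^{-1/48})$ outside a set of times of measure $O(n^{23/24})$.

Shifting $\Pi$ by an integer $j$ changes its law by at most $K|j|/\sqrt\tau$ in total variation. Also, $\mathbb E|\lfloor\xi\rfloor|/\sqrt\tau=O(n^{-1/24})$. By the triangle inequality, at the remaining times,
$$d_{\rm TV}\big((\theta,S_t),(\theta,\lfloor\tilde S_t\rfloor)\big)=O(n^{-1/48}).\tag{20}$$
Discard also the times at which $V(t)>n^{-7/12}$. By (14), they have measure $O(n^{11/12})$.

Fix a time $t$ that has not been discarded, and note that $S_{t-}=S_t$ almost surely. Label the values of $W$ by $1,\dots,M$. Put
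$$\mu(j,i)=\log\frac{1+v(t)}{q(t,j,i)}$$
when $0\le j\le n$ and $q(t,j,i)>0$, and put $\mu(j,i)=0$ otherwise. Define the subprobability density on $I$
$$Q(\theta\mid j)=\frac{1-1/n}M\sum_{i=1}^M\frac{e^{-(\theta-\mu(j,i))^2/(2V)}}{\sqrt{2\pi V}}+\frac1{n\delta}.$$
Since $V\ge1/n$, we have $|\log Q|\le K\log n$. Nonnegativity of relative entropy and (20) give
$$h(\theta\mid\tilde S_t)\le-\mathbb E\log Q(\theta\mid\lfloor\tilde S_t\rfloor)=-\mathbb E\log Q(\theta\mid S_t)+o(1).$$

On the event $|b_t-v|<\epsilon$,
$$|\theta-\mu(S_t,W_t)|=\left|\log\frac{1+b_t}{1+v}\right|\le(1+K\epsilon)|b_t-v|.$$
Keeping only the term $i=W_t$ in $Q$, we obtain on this event
$$-\log Q(\theta\mid S_t)\le\log M+\tfrac12\log(2\pi V)+(1+K\epsilon)\frac{(b_t-v)^2}{2V}+o(1).$$
The complementary event has probability at most $V/\epsilon^2\le n^{-1/12}$. Each of $\log Q$, $\log M$ and $\log V$ is $O(\log n)$, so that event contributes an error $o(1)$. By the definition of $V$,
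$$h(\theta\mid\tilde S_t)\le\log M+\tfrac12\log(2\pi eV)+o(1).$$
Subtracting this from $h(\theta)=\log\delta$ proves the lemma. $\Box$

**Proof of Lemma 5.** Construct the sale processes for all $\theta$ from one unit-rate Poisson process on $[0,n]\times[0,\infty)$. A point $(t,y)$ produces a sale when $y<e^\theta q(t,S_{t-})$. When two such processes are equal, a sale at the lower rate is also a sale at the higher rate. Jumps have size one, so the processes never cross. Thus $S_t$ and $\tilde S_t$ are stochastically nondecreasing in $\theta$.

Let $g$ be the Uniform$(0,1)$ density convolved with a centered Gaussian density, so narrow that $h(g)\le\eta$. Then $g$ is smooth, unimodal, and bounded by one, and it has finite Fisher information $K_\eta$. Let $\zeta$ be an independent variable with density $g$, and put $Z=\tilde S_t+u\zeta$. Let $p_\theta$ be the density of $Z$ given $\theta$.

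By unimodality, $u^{-1}g(-x/u)=g_1(x)-g_2(x)$, where $g_1$ and $g_2$ are nondecreasing and $g_1$ has total increase at most $1/u$. Write $I=[\theta',\theta'']$. Stochastic monotonicity gives, for every $\theta\in I$,
$$p_\theta(z)\le\bar p(z):=p_{\theta'}(z)+\mathbb E_{\theta''}g_1(\tilde S_t-z)-\mathbb E_{\theta'}g_1(\tilde S_t-z).$$
For $x''\ge x'$ we have $\int[g_1(x''-z)-g_1(x'-z)]\,dz\le(x''-x')/u$. Using the coupling above, $\int\bar p\le1+\Delta/u$.

Mutual information is at most the mean relative entropy of $p_\theta$ with respect to any fixed density. Choosing the density $\bar p/\int\bar p$ gives
$$\mathcal I(\theta;Z)\le\log(1+\Delta/u).\tag{21}$$
Since $Z$ is independent of $\theta$ given $\tilde S_t$,
$$\mathcal I(\theta;\tilde S_t)=\mathcal I(\theta;Z)+h(\tilde S_t\mid Z)-h(\tilde S_t\mid\theta,Z).\tag{22}$$
The second term satisfies $h(\tilde S_t\mid Z)=h(u\zeta\mid Z)\le\log u+\eta$.

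Given $\theta$ and $Z=z$, the density of $\tilde S_t$ is proportional to $\rho(x)g((z-x)/u)$. Its score, evaluated at $\tilde S_t$, is
$$(\log\rho)'(\tilde S_t)-u^{-1}(\log g)'(\zeta).$$
The two terms are independent and centered, so the mean conditional Fisher information is $F+K_\eta/u^2$. By Stam's inequality,
$$h(\tilde S_t\mid\theta,Z)\ge\tfrac12\log\frac{2\pi e}{F+K_\eta/u^2}.$$
Substituting the two entropy bounds and (21) into (22) proves the lemma. $\Box$
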